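# Packing over TU-Signable Matrices and Fare Zones with Hard Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

The fare zone problem with hard budgets, posed at Oberwolfach in 2024, asks for a heaviest set of edges of a tree that meets each given path at most as often as its budget allows. Ferudun determined its approximability under congestion $k$ up to polylogarithmic factors and left the exact order open. Fiorini, Luqué, Pabst and Peis identified it as a building block of a larger class: packing programs whose 0/1 matrix is *TU-signable*, that is, the support of a totally unimodular matrix.

We determine the order of the best ratio for the whole class, with nonnegative weights. If every column lies in at most $k\ge2$ rows of budget 1, a randomized polynomial-time algorithm has ratio $O(k/\log^2k)$ in expectation, however many rows of larger budget there are. If all budgets are at least 2, the ratio is an absolute constant. By a theorem of Bhangale and Khot, the order $k/\log^2k$ is optimal for large fixed $k$, already on stars, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

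The main step is a structure theorem for regular matroids. It implies that, after a random thinning, the only constraints left are those of a fare zone instance on a tree. It also gives a randomized constant-factor approximation for weighted set cover with a TU-signable matrix. The best constants remain open.

## 1 Introduction

### 1.1 The problem

We study the packing program

$$\max\{w^\top y:\ Ay\le u,\ y\in\{0,1\}^E\},\tag{1}$$

where $A$ is a 0/1 matrix, the weights $w$ are nonnegative and the *budgets* $u$ are positive integers.

In the *fare zone problem* of Peis, Pabst, Kauther and Fiorini [RSW25, p. 2992], $E$ is the edge set of a tree and the rows are paths. The chosen edges are zone borders, and the budget of a journey limits the number of borders it crosses. The proposers asked how the approximability depends on the *congestion*, the largest number of rows containing one column.

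For large congestion $k$, Ferudun [Fer26] placed the best ratio between $k/\operatorname{polylog}k$ (unless $\mathrm P=\mathrm{NP}$) and $O(k)$. Fiorini, Luqué, Pabst and Peis [FLPP26] obtained the ratio $2+k/2$, where $k$ is now the *unit congestion*, which counts only rows of budget 1. They left open whether the sublinear ratios known for stars extend to trees.

They also put the problem in a wider setting. Call $A$ *TU-signable* if changing some of its ones to $-1$ makes it totally unimodular. By Seymour's theorem [Sey80], such matrices are built from two infinite families and sporadic pieces. One family gives the fare zone problem. Its transposes give integral multicommodity flow in trees, which has a constant-factor approximation [GVY97, CMS07]. For general TU-signable matrices we know of no earlier guarantee beyond those for arbitrary 0/1 matrices, which are linear in the congestion [BKNS12, PP14].

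### 1.2 Results

Let $M(A)$ be the binary matroid formed by the rows of $A$ and the unit vectors of $\mathbb F_2^E$. All algorithms below are randomized. Their output is always feasible, and their ratios hold in expectation.

**Theorem 1.1.** *The following hold for (1) with nonnegative weights.*

- *(a) If $A$ is TU-signable and the unit congestion is at most $k$, where $k\ge2$, there is an $O(k/\log^2k)$-approximation. Its running time is polynomial also when $k$ is part of the input.*
- *(b) If $A$ is TU-signable and all budgets are at least 2, there is a polynomial-time $O(1)$-approximation, whatever the congestion.*
- *(c) There is $c>0$ such that, for every sufficiently large fixed $k$, the fare zone problem on stars with congestion $k$ and all budgets 1 has no polynomial-time $ck/\log^2k$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
- *(d) For every fixed $q$, if $M(A)$ has no minor isomorphic to the cycle matroid of $K_q$, there is a polynomial-time $O_q(1)$-approximation for all budgets.*

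Part (c) combines two known results [BK22, Fer26]. Parts (a), (b) and (d) are proved here.

Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then the answer to the Oberwolfach question is $\Theta(k/\log^2k)$. More generally, restrict $M(A)$ to any minor-closed class of regular matroids. The best ratio is $\Theta(k/\log^2k)$ if the class contains all graphic matroids, and hence all fare zone instances. Otherwise it is bounded independently of $k$.

| matrices | earlier ratio | this paper |
|---|---|---|
| paths in a tree | $2+k/2$ [FLPP26] | $O(k/\log^2k)$ |
| TU-signable, budgets $\ge2$ | linear in the congestion | $O(1)$ |
| TU-signable, all budgets | linear in the congestion | $O(k/\log^2k)$ |

Table 1: Polynomial-time ratios for (1) with unit congestion at most $k$. The new ratios hold in expectation.

The proof of (a) passes from regular matroids to trees (Sections 3 and 4), and from trees to graphs of bounded degree with good vector colourings (Section 5). In these graphs, simulated annealing finds heavy independent sets (Section 6). Section 7 combines the steps and treats set cover.

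### 1.3 What is new, what is not, and what stays open

To our knowledge, the structure theorem (Theorem 3.1) and its consequences for general TU-signable matrices are new. The difficulty is that a row can run through arbitrarily many pieces of Seymour's decomposition, so one cannot afford a loss at each piece.

On stars, (1) is weighted independent set in graphs of maximum degree $k$. The published ratios we know are $O(k\log\log k/\log k)$ in polynomial time [Hal00, Hal02], and $k(\log\log k)^{O(1)}/\log^2k$ in time exponential in $k$ [BGG18]. Neither suffices for (a), so Section 6 proves the bound we need from scratch. We use it as a tool and claim no priority for the star case.

Several ideas are borrowed.

- Splitting a tree path at its highest vertex is standard [GVY97, Fer26, FLPP26]. A tree form of Seymour's theorem appears in [DK14].
- Our notion of sparsity is linear shallow-cell complexity [CGKS12]. The thinning lemma uses double sampling in the manner of [CS89], and alterations as in [BKNS12, EHR17].
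- Vector colourings are from [KMS98], and entropy arguments for independent sets go back to [She95, Alo96]. The analysis of a Markov chain through local stationarity is from [LMR+24]. Lemma 6.1 is in the spirit of the Bochner-type identities of [BCDP06].

Our constants are large. Open remain the best constants, deterministic algorithms, and whether (a) and (b) extend to every proper minor-closed class of binary matroids. We make no claim about the model of [HKP+25], in which a traveller over budget drops out.

## 2 The model

**Definition 2.1.** An *instance* consists of a finite set $E$ of *columns*, *rows* $A_1,\dots,A_m\subseteq E$, integer budgets $u_i\ge1$ and rational weights $w_e\ge0$. A set $F\subseteq E$ is *feasible* if $|F\cap A_i|\le u_i$ for all $i$. A *unit row* is a row of budget 1.

Budgets equal to 0 can be handled by deleting the columns concerned. We write $y(X)=\sum_{e\in X}y_e$, and $\log$ is the natural logarithm. Paths are sets of edges and may be empty. A path in a rooted tree is *vertical* if it joins a vertex to one of its ancestors.

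If $A$ is TU-signable, then $M(A)$ is regular, because a determinant in $\{0,\pm1\}$ vanishes exactly when it is even. For a fare zone instance, $A$ is the support of a transposed network matrix and $M(A)$ is graphic.

We use the following relaxation, with a unit vector $v_0$ and vectors $v_e$:

$$\begin{aligned}\max\ w^\top y\quad\text{subject to}\quad&y_e=\langle v_e,v_0\rangle=|v_e|^2,\qquad y(A_i)\le u_i,\\&\langle v_e,v_f\rangle=0\ \text{ if $e\ne f$ lie in a common unit row.}\end{aligned}\tag{2}$$

Its value is at least the optimum of (1). Its feasible vectors $y$ form a convex subset of $[0,1]^E$ that contains $0$ and the unit vectors. The ellipsoid method finds in polynomial time a feasible rational $y$ with at least half the optimal value [GLS88]. Our algorithms use only $y$; the vectors $v_e$ enter the analysis. We ignore the rounding of irrational probabilities, since polynomially many bits change the output distribution by an exponentially small amount.

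**Definition 2.2.** The *trace* of a set $H$ on $X$ is $H\cap X$. A family $\mathcal H$ of subsets of $E$ is *$\Lambda$-sparse* if, for every $X\subseteq E$ and every integer $\ell\ge1$, it has at most $\Lambda\ell|X|$ distinct nonempty traces on $X$ of size at most $\ell$.

The vertical paths of a rooted tree are 1-sparse. The paths of a star are not $\Lambda$-sparse for any fixed $\Lambda$.

## 3 Regular matroids and trees

**Theorem 3.1.** *Let $A$ be TU-signable. One can compute in polynomial time a family $\mathcal H$ of subsets of $E$, a tree $T$ with edge set $E$, and for each row $A_i$ a collection $\mathcal P_i$ of pairwise disjoint paths of $T$ contained in $A_i$, such that:*

- *(a) $\mathcal H$ is 400-sparse;*
- *(b) every row is the disjoint union of two members of $\mathcal H$;*
- *(c) any two columns of $A_i$ lie on a common path of $\mathcal P_i$, or in a common member of $\mathcal H$ that is contained in $A_i$.*

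### 3.1 The decomposition

Seymour's theorem [Sey80] states that every regular matroid is obtained by 1-, 2- and 3-sums from graphic matroids, cographic matroids and copies of $R_{10}$, a matroid of rank 5 with 10 elements. The decomposition, with graphs for the graphic parts, can be found in polynomial time [Tru90].

In terms of vectors, such a sum is formed as follows. The two summands share no element, one non-loop element, or a triangle. They are represented in $\mathbb F_2$-spaces that intersect exactly in the span of the shared elements, and these elements are then deleted.

**Lemma 3.2.** *Given a regular matroid, one can compute in polynomial time a representation of it in an $\mathbb F_2$-space $W$, a tree $\mathcal T$, and a set $M_t\subseteq W\setminus\{0\}$, called a* piece, *for each node $t$, with these properties.*

- *(i) Each piece is graphic, cographic or $R_{10}$. Together the pieces span $W$ and contain all nonzero vectors of the representation.*
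- *(ii) For each edge $tt'$ of $\mathcal T$, the spans of the pieces on its two sides meet in a subspace $U$ of dimension at most 2, and $U\setminus\{0\}\subseteq M_t\cap M_{t'}$.*

*Proof.* In any such structure, (ii) shows that the nodes whose pieces contain a given vector form a subtree.

Suppose that $x$, $x'$ and $x+x'$ all occur in pieces. Then the subtrees of $x$ and $x'$ meet. Otherwise an edge separates them, and $x+x'$ occurs on one of its sides, say that of $x$. Then $x'$ lies in the spans of both sides, so by (ii) it occurs on both sides, a contradiction. By symmetry the three subtrees meet pairwise, so they have a common node. Thus every triangle lies in a single piece.

Now use induction on the number of sums. Take structures for the two summands, in spaces $W_1,W_2$ that meet exactly in the span of the shared elements. In each structure choose a piece containing the shared elements, and join the two nodes. Property (ii) holds for the new edge. For an old edge of the first tree, $W_2$ is added to a side whose span already contains $W_1\cap W_2$, so the intersection of the two spans is unchanged. The same holds for the second tree. ∎

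Apply the lemma to $M(A)$. Extend $E$ to a basis $B$ of $W$ by vectors from the pieces, and identify each vector of $W$ with its support in $B$. The vector of row $i$ is then the set $A_i$. We prove Theorem 3.1 with $B$ as the set of columns. The added columns lie in no row, so at the end they can be removed from the members of $\mathcal H$ and contracted in $T$.

Root $\mathcal T$, and write $t^+$ for the parent of $t$. Give each column a *home*, a node whose piece contains it. Let $B_t$ be the set of columns whose home is $t$ or a descendant of $t$. Let $U_t$ be the subspace belonging to the edge $tt^+$, with $U_t=\{0\}$ at the root. For $x\in M_{t'}$ we have

$$x\setminus B_t\in U_t\ \text{ if $t'$ is in the subtree of $t$},\qquad x\cap B_t\in U_t\ \text{ otherwise}.\tag{3}$$

Indeed, $x\cap B_t$ lies in the span of the lower side, $x\setminus B_t$ lies in the span of the upper side, and their sum is $x$. Put

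$$U_t^-=\{z\in U_t:z\subseteq B_t\},\qquad U_t^+=\{z\in U_t:z\cap B_t=\emptyset\}.$$

At a node $t$, we partition $B$ into *directions* $D$, each with a subspace $V_D$:

- $D=\{e\}$ for a column $e$ with home $t$, with $V_D=\{0,e\}$;
- $D=B_c$ for a child $c$, with $V_D=U_c^-$;
- $D=B\setminus B_t$, with $V_D=U_t^+$.

Each $V_D$ has dimension at most 2, and its nonzero vectors lie in $M_t$. By (3), $x\cap D\in V_D$ for all $x\in M_t$. Hence bases of the spaces $V_D$ together form a basis of the matroid $M_t$, the *local basis*.

### 3.2 Graphic pieces

Let $M_t$ be graphic, represented by a connected graph. The local basis is a spanning tree. Label each of its edges $p$ by the set $p\subseteq B$.

If some $V_D$ has a basis of two vectors $p,q$, then $p,q,p+q$ is a triangle, so the edges $p$ and $q$ share a vertex. Replace them by three edges from a new vertex to the shared vertex, to the other end of $p$, and to the other end of $q$. Label these $p\cap q$, $p\setminus q$ and $q\setminus p$, respectively.

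Doing this for all such $D$ gives a tree $T_t$. Its labels are pairwise disjoint, and each lies in one direction. Every $x\in M_t$ is the union of the labels on the path $P_t(x)$ of $T_t$ between the ends of $x$.

The nonzero vectors of $U_t$, if any, form an edge or a triangle of the graph. Let $Z_t$ be the smallest subtree of $T_t$ containing their ends, and root $T_t$ at one of these ends. If $U_t=\{0\}$, choose any root and let $Z_t$ consist of it. The labels on $Z_t$ cover exactly $\bigcup_{z\in U_t}z$. Let $Y_t$ be the union of the labels outside $Z_t$. All labels from the direction $B\setminus B_t$ lie on $Z_t$, so $Y_t\subseteq B_t$.

The sets $Y_t$ are pairwise disjoint. For incomparable nodes this is clear. Let $t'$ be a proper ancestor of $t$, and let $e\in Y_{t'}\cap B_t$. Then $e$ lies in some $x\in M_{t'}$, and $x\cap B_t\in U_t$ by (3). So $e$ lies in a label on $Z_t$, and $e\notin Y_t$.

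We can now build $T$. In each $T_t$, contract $Z_t$ and replace each remaining edge by a path with one edge for each column of its label; an edge with empty label is contracted. Identify the roots of all these trees, and attach the columns that lie in no $Y_t$ as pendant edges. For graphic $M_t$ and $x\in M_t$, the set $x\cap Y_t$ is a path of $T$.

### 3.3 The sparse family

We define *tame* subsets of $B_t$.

- If $M_t$ is not graphic, the tame sets are the sets $x\cap B_t$ with $x\in M_t\cup\{0\}$.
- If $M_t$ is graphic, call a path of $T_t$ tame if its edges outside $Z_t$ form a vertical path. A tame set consists of the columns of $B_t$ in the labels of a tame path.

Since $Z_t$ is connected and contains the root, every vertical path is tame. So is every path whose first edge is in $Z_t$.

For $x\in M_t\cup\{0\}$, fix a partition of $x\cap B_t$ into tame sets $\tau^1(t,x)$ and $\tau^2(t,x)$. In the graphic case split $P_t(x)$ at its highest vertex; otherwise let the second set be empty. For $a=1,2$ define

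$$H^a(t,x)=\tau^a(t,x)\cup H^a(t^+,x\setminus B_t),$$

where terms involving the parent of the root are empty. The recursion is well defined by (3) and Lemma 3.2(ii). By induction from the root, $x$ is the disjoint union of $H^1(t,x)$ and $H^2(t,x)$. Put

$$\mathcal H_t=\{\tau\cup H^a(t^+,z):\ \tau\text{ tame at }t,\ z\in U_t^+,\ a\in\{1,2\}\},\qquad\mathcal H=\bigcup_t\mathcal H_t.$$

We call $H^a(t^+,z)$ the *upper part* of such a set. At each node there are at most 7 upper parts, including the empty one, and they are disjoint from $B_t$. The family $\mathcal H$ has polynomial size, and $H^a(t,x)\in\mathcal H_t$.

*Proof of Theorem 3.1.* Empty rows need no attention. For a nonempty row $A_i$, choose a node $t_0$ with $A_i\in M_{t_0}$. Then $H^1(t_0,A_i)$ and $H^2(t_0,A_i)$ prove (b).

(c) Put $x_0=A_i$, $t_{j+1}=t_j^+$ and $x_{j+1}=x_j\setminus B_{t_j}$. The *layers* $x_j\cap B_{t_j}$ partition $A_i$. Let $\mathcal P_i$ consist of the paths $x_j\cap Y_{t_j}$ with $M_{t_j}$ graphic. They are disjoint subsets of $A_i$.

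Let $e$ lie in layer $j$, and let $f$ lie in the same or a later layer. If the layer of $f$ is later, then both columns lie in $\tau^a(t_j,x_j)\cup H^{a'}(t_{j+1},x_{j+1})$ for some $a,a'$. This member of $\mathcal H$ is contained in $A_i$.

Suppose that both lie in layer $j$, and write $t=t_j$. If $M_t$ is not graphic, the whole layer is tame. If $M_t$ is graphic and $e,f\in Y_t$, they lie on a path of $\mathcal P_i$. In the remaining case one of them lies in a label on $Z_t$. Then the subpath of $P_t(x_j)$ from the edge carrying $e$ to the edge carrying $f$ is tame, and it gives the required member of $\mathcal H$.

(a) Fix $X\ne\emptyset$ and $\ell$. Call $t$ *live* if $B_t$ meets $X$. If $t$ is not live, every member of $\mathcal H_t$ has the same trace as its upper part, which belongs to $\mathcal H_{t^+}$. So it suffices to consider live nodes.

A live node is a *fork* if it is the home of a column of $X$ or has at least two live children. Otherwise it is a *link*. Every leaf of the tree of live nodes is the home of a column of $X$, so there are at most $2|X|$ forks. Let $n_t$ be the number of directions inside $B_t$ that meet $X$. Distinct live children of forks lead down, through links, to distinct forks. Hence

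$$\sum_{t\text{ fork}}n_t\le3|X|.$$

*A fork whose piece is not graphic.* The trace of $x\cap B_t$ is determined by at most $2n_t$ coordinates of $x$ in the local basis. Contracting the other elements of that basis gives a minor of rank at most $2n_t$, which is cographic or a minor of $R_{10}$.

A simple matroid of this kind and of rank $\rho$ has at most $3\rho$ elements. In the cographic case this holds because the graph has no edge cut of size 1 or 2, so its degrees are at least 3 in every component with more than one vertex. A simple minor of $R_{10}$ has at most $\min(2^\rho-1,\rho+5)$ elements. So the tame sets have at most $6n_t+1$ traces.

*A fork whose piece is graphic.* Mark the edges of $T_t$ whose labels meet $X\cap B_t$. There are at most $3n_t$ of them. A tame path with a nonempty trace of size at most $\ell$ has at most $\ell$ marked edges, and its two outermost marked edges determine the trace.

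Let $g$ be its lowest marked edge outside $Z_t$, or an outermost marked edge if all are in $Z_t$. In both cases $g$ is outermost, and the marked edges of the path lie in the union of $Z_t$ with the path from the root through $g$. This subtree has at most four leaves. So there are at most $4\ell$ choices for the other outermost marked edge. The tame sets therefore have at most $12\ell n_t+1$ traces of size at most $\ell$.

Including the upper parts, all forks together give at most $7\cdot13\ell\cdot3|X|=273\ell|X|$ traces of size at most $\ell$.

*Links.* Consider a maximal chain of links, with top node $t^*$ and with the fork $c$ directly below it. There are at most $2|X|$ such chains. For every $t$ in the chain, $X\cap B_t=X\cap B_c$.

If $\tau$ is tame at $t$, then $\tau\cap B_c$ is obtained by unions, intersections and differences from sets $x\cap B_c$ with $x\in M_t$. By (3) these sets lie in $U_c^-$, a space of dimension at most 2. So $\tau\cap B_c$ is a union of some of three fixed sets. This leaves at most 8 possibilities for the whole chain.

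An upper part $H^a(t^+,z)$ at $t$ is contained in $z$, which misses $X\cap B_{t^*}$. Following the recursion up the chain shows that it has the same trace as an upper part at $t^*$. So the chain gives at most 56 traces.

The total is at most $273\ell|X|+112|X|\le400\ell|X|$. ∎

## 4 Budgets at least two

For $y\in[0,1]^E$, an *$\varepsilon$-sample* is a random set that contains each column $e$ independently with probability $\varepsilon y_e$.

**Lemma 4.1 (thinning).** *There is an absolute constant $C_1$ with the following property. Let $\mathcal H$ be an explicitly given $\Lambda$-sparse family, and let $S$ be an $\varepsilon$-sample with $\varepsilon\le1/40$. One can compute in polynomial time a set $S'\subseteq S$ such that*

$$|H\cap S'|\le\max\{1,\,y(H)/3\}\quad(H\in\mathcal H),\qquad\mathbb E\,w(S\setminus S')\le C_1\Lambda\varepsilon^2\,w^\top y.$$

*Proof.* Say that a set $F$ *overloads* $H$ if $|H\cap F|>\max\{1,y(H)/3\}$. List the columns as $e_1,e_2,\dots$ by nonincreasing weight, and put $X_j=\{e_1,\dots,e_j\}$. Delete $e_j\in S$ if it lies in a member of $\mathcal H$ that $S\cap X_j$ overloads. The remaining set $S'$ overloads no $H$, because the last element of $H\cap S'$ would have been deleted.

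The vector $w$ is a nonnegative combination of the indicator vectors of the $X_j$. So it suffices to show, for each $X=X_j$, that the expected number of deleted columns in $X$ is at most $C_1\Lambda\varepsilon^2y(X)$. Each such column lies in a member of $\mathcal H$ overloaded by $S_X=S\cap X$. Their number is therefore at most $\sum_{q\ge2}qN_q$, where $N_q$ counts the distinct traces of size $q$ on $S_X$ of overloaded members.

Generate $S_X$ in two steps. First choose $Y\subseteq X$ with probabilities $y_e$, and then keep each element of $Y$ with probability $\varepsilon$. Given $S_X$, every other column $e\in X$ lies in $Y$ with probability at most $y_e$.

Condition on $S_X$. For each trace counted by $N_q$, fix an overloaded $H$ that produces it. Then $y(H)<3q$, so by Markov's inequality $|H\cap Y|\le7q$ with probability at least $1/2$. Distinct traces on $S_X$ come from distinct traces on $Y$. Hence $\mathbb EN_q$ is at most twice the expected number of traces on $Y$ that have size at most $7q$ and keep at least $q$ elements in the second step. By sparsity,

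$$\mathbb EN_q\le2\cdot7q\Lambda\,y(X)\binom{7q}{q}\varepsilon^q\le14q\Lambda\,y(X)\,(20\varepsilon)^q.$$

Since $20\varepsilon\le1/2$, we get $\sum_{q\ge2}q\,\mathbb EN_q=O(\Lambda\varepsilon^2y(X))$. ∎

Let $A$ be TU-signable with unit congestion at most $k$, and let $y$ be feasible for (2). Take $\mathcal H$ and $T$ from Theorem 3.1. Let $\mathcal P$ be the list of all paths in the collections $\mathcal P_i$ of the *unit* rows. Each edge of $T$ lies on at most $k$ of these paths. Each $P\in\mathcal P$ has $y(P)\le1$, and the vectors $v_e$ with $e\in P$ are pairwise orthogonal.

**Proposition 4.2.** *There is an absolute constant $\varepsilon_0>0$ such that, for an $\varepsilon$-sample $S$ with $\varepsilon\le\varepsilon_0$, one can compute in polynomial time $S'\subseteq S$ with the following properties.*

- *(a) $\mathbb E\,w(S\setminus S')\le\varepsilon\,w^\top y/4$.*
- *(b) Every $F\subseteq S'$ with at most one edge on each path of $\mathcal P$ is feasible.*

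*Proof.* Apply Lemma 4.1 with $\Lambda=400$. This gives (a) for small $\varepsilon_0$. By Theorem 3.1(b), a row with $u_i\ge2$ contains at most $2\max\{1,u_i/3\}\le u_i$ columns of $S'$. A member of $\mathcal H$ inside a unit row contains at most one column of $S'$. So by Theorem 3.1(c), two columns of $S'$ in a unit row lie on a common path of $\mathcal P$. ∎

**Corollary 4.3.** *For TU-signable $A$ with unit congestion at most $k$, there is a polynomial-time $O(k+1)$-approximation. In particular, Theorem 1.1(b) holds.*

*Proof.* Take $\varepsilon=\min\{\varepsilon_0,1/(4k+4)\}$. Remove from $S'$ every column that shares a path of $\mathcal P$ with another column of $S$. Given $e\in S$, this condition holds with probability at most $k\varepsilon\le1/4$. The remaining set is feasible and has expected weight at least $\varepsilon\,w^\top y/2$. ∎

## 5 From trees to graphs of bounded degree

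Root $T$, and let $k\ge1$. For edges $f,g$, let $\deg(f,g)$ be the number of paths of $\mathcal P$ containing both. For an edge $e$, define:

- $g(e)$, the highest edge $g$ on the path from $e$ to the root such that $g=e$ or $\deg(e,g)\ge\sqrt k$;
- $\pi(e)$, the vertical path from $g(e)$ to $e$, both included;
- $s(e)=y(\pi(e))$.

The path $\pi(e)$ is a single edge or lies inside a path of $\mathcal P$. So its vectors are pairwise orthogonal, and $s(e)\le1$.

We say that $e$ and $f$ form a *turn* on $P\in\mathcal P$ if $e,f\in P$, and $g(e)$ and $g(f)$ are two distinct edges of $P$ at its highest vertex. In that case $\pi(e)$ and $\pi(f)$ are top segments of the two sides of $P$.

**Lemma 5.1.** *One can compute in polynomial time sets $N(e)\subseteq E$ with $y(N(e))\le3\sqrt k$ such that the following holds. If $e\ne f$ lie on $P\in\mathcal P$, then $f\in N(e)$, or $e\in N(f)$, or $e$ and $f$ form a turn on $P$.*

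*Proof.* Let $C(g)$ be the set of edges $f$ strictly below $g$ with $\deg(f,g)\ge\sqrt k$. Then

$$\sqrt k\;y(C(g))\le\sum_{P\ni g}y(P)\le k.$$

Let $a(e)$ be the upper end of $g(e)$, and let $g^+(e)$ be the edge from $a(e)$ to its parent. Let $N(e)$ be the union of $C(g(e))$, of $C(g^+(e))$, and of the paths of $\mathcal P$ that contain both $e$ and $g^+(e)$. The last two terms are omitted if $a(e)$ is the root. By the choice of $g(e)$ there are fewer than $\sqrt k$ such paths. So $y(N(e))\le3\sqrt k$.

Suppose that $f\notin N(e)$ and $e\notin N(f)$. Then $P$ contains neither $g^+(e)$ nor $g^+(f)$. So $a(e)$ and $a(f)$ both lie on the path from the highest vertex of $P$ to the root.

If $a(f)$ were strictly above $a(e)$, then $g^+(e)$ would lie on $\pi(f)$, strictly above $f$. This would give $f\in C(g^+(e))$, a contradiction. By symmetry, $a(e)=a(f)$.

If $g(e)=g(f)=g$, then one of the two edges, say $f$, differs from $g$. Then $f\in C(g)\subseteq N(e)$, again a contradiction. So $e$ and $f$ lie in different branches below $a(e)$. This vertex is then the highest vertex of $P$, and $e,f$ form a turn. ∎

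Fix an integer $J\ge1$, and partition $E$ into the classes

$$E_j=\{e:2^{-j-1}<s(e)\le2^{-j}\}\quad(0\le j<J),\qquad E_J=\{e:s(e)\le2^{-J}\}.$$

Let $G_j$ be the graph on $E_j$ whose edges are the turns within $E_j$. Call a graph *$r$-separated* if its vertices can be given unit vectors whose inner products are at most $-1/r$ on all edges. This is a vector $(r+1)$-colouring in the sense of [KMS98].

**Lemma 5.2.** *The neighbours of a vertex of $G_j$ have total $y$-value at most $k2^{-j}$. For $j<J$, the graph $G_j$ is $2^{j+1}$-separated.*

*Proof.* Fix $e$ and a path $P\ni e$. The edges of $E_j$ that form a turn with $e$ on $P$ all lie in $\pi(f)$, where $f$ is the lowest of them. Their total value is at most $s(f)\le2^{-j}$. There are at most $k$ choices of $P$.

For the second statement put $V_e=\sum_{f\in\pi(e)}v_f-s(e)v_0$. Then $|V_e|^2=s(e)(1-s(e))$. If $e,f$ are adjacent, then $\pi(e)$ and $\pi(f)$ are disjoint subsets of one path of $\mathcal P$. Hence $\langle V_e,V_f\rangle=-s(e)s(f)<0$. So both vectors are nonzero, and after normalization their inner product is at most $-\sqrt{s(e)s(f)}\le-2^{-j-1}$. Isolated vertices get arbitrary unit vectors. ∎

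## 6 Independent sets

In this section $G$ is an $r$-separated graph with $n$ vertices, where $r\ge1$. For $\sigma\in\{0,1\}^{V(G)}$, let $|\sigma|$ be the number of occupied vertices and $b(\sigma)$ the number of edges with both ends occupied. For $0<\lambda\le1$ and $0<\gamma<1$, let $\mu$ be the distribution

$$\mu(\sigma)\propto\lambda^{|\sigma|}\gamma^{b(\sigma)}.$$

Let $Q_v$ be the Markov kernel that resamples $\sigma_v$ from $\mu$, given the other coordinates. A *Glauber step* applies $Q_v$ for a uniformly random vertex $v$. For a distribution $\nu$, put $\delta(\nu)=\max_v\|\nu-\nu Q_v\|_1$.

**Lemma 6.1.** *For every distribution $\nu$,*

$$\mathbb E_\nu\,b(\sigma)\le\frac{r\gamma}{1-\gamma}\,\mathbb E_\nu|\sigma|+\frac{rn^2\,\delta(\nu)}{2(1-\gamma)}.$$

*Proof.* Write $\delta=\delta(\nu)$. Let $a_v=\lambda\gamma^{\ell}$, where $\ell$ is the number of occupied neighbours of $v$, and put

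$$z_v=\sigma_v-(1-\sigma_v)a_v\in[-1,1].$$

The kernel $Q_v$ occupies $v$ with probability $a_v/(1+a_v)$. So under $\nu Q_v$, the variable $z_v$ has mean zero given the other coordinates. Consequently

$$|\mathbb E_\nu[z_vF]|\le\delta\quad\text{whenever $|F|\le1$ and $F$ does not depend on $\sigma_v$}.\tag{4}$$

We estimate all products $z_uz_v$. Since $a_v\le1$, we have $z_v^2\le2\sigma_v-z_v$, and so $\mathbb E z_v^2\le2\,\mathbb E\sigma_v+\delta$. If $u\ne v$ are not adjacent, (4) gives $|\mathbb Ez_uz_v|\le\delta$.

Let $u$ and $v$ be adjacent, and put $\kappa=(1-\gamma)/\gamma$. Let $z_u^0$ be the value of $z_u$ after setting $\sigma_v=0$. Then

$$z_u=z_u^0+\kappa\,\sigma_v(1-\sigma_u)a_u=z_u^0+\kappa\,\sigma_v(\sigma_u-z_u).$$

Multiplying by $z_v$ and using $\sigma_vz_v=\sigma_v$ gives

$$z_uz_v=z_u^0z_v+\kappa\,\sigma_u\sigma_v-\kappa\,\sigma_vz_u.$$

By (4), applied at $v$ and at $u$, we get $|\mathbb Ez_uz_v-\kappa\,\mathbb E\sigma_u\sigma_v|\le(1+\kappa)\delta=\delta/\gamma$.

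Let $x_v$ be unit vectors showing that $G$ is $r$-separated. Then

$$0\le\mathbb E\Big|\sum_vz_vx_v\Big|^2\le2\,\mathbb E|\sigma|-\frac{2\kappa}{r}\,\mathbb E\,b(\sigma)+\frac{n^2\delta}{\gamma}.$$

Rearranging proves the lemma. ∎

For $\xi>0$ put $\varphi(\xi)=-\log(1-e^{-\xi})$. This function is decreasing, and

$$\varphi(\xi)\le\log(1+1/\xi)\le\xi^{-1/2},\qquad\varphi(\xi)\le\frac1{e^\xi-1}\le\frac2{\xi^2}.\tag{5}$$

**Proposition 6.2.** *Let $d\ge\max\{128,r\}$, and suppose that $G$ has at most $nd/2$ edges. In time polynomial in $n$ and $d$ one can find an independent set of expected size at least*

$$\frac{n\log d}{32\,d\,\varphi\big(\frac{\log d}{8r}\big)}.$$

*Proof.* We decrease $\gamma$ slowly and increase $\lambda$ at the rate suggested by Lemma 6.1. The free energy then hardly decreases.

*Parameters.* Put

$$L=\log d,\qquad h=d^{-1/(8r)},\qquad\beta_0=-\log(1-h)=\varphi\Big(\frac L{8r}\Big),\qquad p=\frac L{4\beta_0d}.$$

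We have $\beta_0\ge h\ge d^{-1/8}$, and $\beta_0\le2L$ by (5). As $L\le4d^{1/8}$, it follows that $1/(8d)\le p\le d^{-3/4}$.

Let $q=\lceil2L/h\rceil$. For $0\le j\le q$ put $\beta_j=\beta_0+jh$ and $\gamma_j=e^{-\beta_j}$. Define $\lambda_q=1$ and

$$\log\lambda_j=\log\lambda_{j+1}-\frac{rh\gamma_j}{1-\gamma_j}.$$

Since $1-\gamma_0=h$,

$$\sum_{j<q}\frac{h\gamma_j}{1-\gamma_j}\le\gamma_0+\int_{\beta_0}^\infty\frac{d\beta}{e^\beta-1}=(1-h)+\log\frac1h\le2\log\frac1h=\frac L{4r}.$$

So $d^{-1/4}\le\lambda_j\le1$ for all $j$. Let $\mu_j$ be the distribution with parameters $\lambda_j,\gamma_j$.

*Algorithm.* Occupy each vertex independently with probability $p$. For $j=0,\dots,q-1$, make a number of Glauber steps for $\mu_j$, chosen uniformly from $\{0,\dots,N-1\}$; the integer $N$ is fixed below. Finally remove one end of every edge whose ends are both occupied. The result is independent and has size at least $|\sigma|-b(\sigma)$.

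*Analysis.* With $\operatorname{Ent}$ denoting Shannon entropy, define the free energy

$$\Phi_j(\nu)=\operatorname{Ent}(\nu)+\mathbb E_\nu\big[\,|\sigma|\log\lambda_j-\beta_j\,b(\sigma)\big].$$

It differs from $-\mathrm{KL}(\nu\|\mu_j)$ by a constant. Its values lie in an interval of length $\Delta=n(1+L+\beta_qd)$. For the initial distribution,

$$\Phi_0\ge np\Big(\log\frac1p-\frac L4-\frac{\beta_0pd}2\Big)\ge\frac38npL.$$

The chain rule gives $\Phi_j(\nu Q_v)-\Phi_j(\nu)=\mathrm{KL}(\nu\|\nu Q_v)$. By concavity of $\Phi_j$ and Pinsker's inequality, a Glauber step for $\mu_j$ increases $\Phi_j$ by at least $\delta(\nu)^2/(2n)$. So the values $\delta^2$ at $N$ consecutive times sum to at most $2n\Delta$.

Let $\nu$ be the law of $\sigma$ at the end of stage $j$, conditional on the lengths of the stages so far. Averaging over the length of stage $j$ gives $\mathbb E\,\delta(\nu)\le\sqrt{2n\Delta/N}$. By Lemma 6.1 and $h\le1-\gamma_j$,

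$$\Phi_{j+1}(\nu)-\Phi_j(\nu)=h\Big(\frac{r\gamma_j}{1-\gamma_j}\mathbb E_\nu|\sigma|-\mathbb E_\nu b(\sigma)\Big)\ge-\frac{rn^2}2\,\delta(\nu).$$

Choose $N$, polynomial in $n$ and $d$, so that $qrn^2\sqrt{2n\Delta/N}\le npL/8$. Then the final conditional law $\nu$ satisfies $\mathbb E\,\Phi_q(\nu)\ge\frac5{16}npL$.

Comparing $\nu$ with the product distribution proportional to $d^{-2|\sigma|}$ gives $\operatorname{Ent}(\nu)\le2L\,\mathbb E_\nu|\sigma|+n/d^2$. Moreover $n/d^2\le npL/16$, $\lambda_q=1$ and $\beta_q\ge2L$. Therefore

$$2L\;\mathbb E\big[\,|\sigma|-b(\sigma)\big]\ge\frac14npL.$$

The expected size of the output is at least $np/8$, as claimed. ∎

**Corollary 6.3.** *Let $d\ge\max\{128,r\}$, and let $G$ have maximum degree at most $d$ and vertex weights $w\ge0$. In time polynomial in $d$ and the input size one can find an independent set of expected weight at least*

$$\frac{w(V(G))\log d}{256\,d\,\varphi\big(\frac{\log d}{8r}\big)}.$$

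*Proof.* Scale the weights to have sum $2n$. Discard the vertices of weight less than 1, and round the other weights down to powers of two $w'_v$. Their sum $n'$ lies between $n/2$ and $2n$.

Let $G'$ have the vertices $(v,i)$ with $0\le i<w'_v$. Join $(u,i)$ and $(v,j)$ if $uv$ is an edge of $G$ and $i\equiv j\pmod{\min(w'_u,w'_v)}$. Then $G'$ is $r$-separated and has $n'$ vertices. Its number of edges is $\sum_{uv}\max(w'_u,w'_v)\le dn'$. Apply Proposition 6.2 with $2d$ in place of $d$ to obtain an independent set $I'$.

For an integer $\theta$ with $0\le\theta<\max_vw'_v$, the set $I_\theta=\{v:(v,\theta\bmod w'_v)\in I'\}$ is independent in $G$. The average of $w'(I_\theta)$ over $\theta$ equals $|I'|$. Return the heaviest $I_\theta$. The bound follows because $n'\ge w(V(G))/4$ and $\varphi$ is decreasing. ∎

## 7 Upper and lower bounds

*Proof of Theorem 1.1(a).* We may take $k$ to be the actual unit congestion, so that $k\le m$. By Corollary 4.3 we may assume that $k$ exceeds a large absolute constant. Compute $y$ as in Section 2. Put

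$$L=\log k,\qquad\varepsilon=\frac1{24\sqrt k}\le\varepsilon_0,\qquad d_j=8\varepsilon k2^{-j},$$

and choose $J$ with $L^2\le2^J<2L^2$. For large $k$ we have $d_j\ge k^{1/3}\ge\max\{128,2^{J}\}$ for all $j\le J$.

Draw an $\varepsilon$-sample $S$, and compute $S'$ by Proposition 4.2. Obtain $S^*$ by removing from $S'$ every column $e\in E_j$ such that

- $S\setminus\{e\}$ meets $N(e)$, or
- $S$ contains more than $d_j$ neighbours of $e$ in $G_j$.

Given $e\in S$, each of these events has probability at most $1/8$, by Lemmas 5.1 and 5.2 and Markov's inequality. With $W_j=\mathbb E\,w(S^*\cap E_j)$ we get

$$\sum_{j\le J}W_j\ge\frac\varepsilon2\,w^\top y.\tag{6}$$

The graph $G_j[S^*\cap E_j]$ has maximum degree at most $d_j$. By Lemma 5.1, each of its independent sets has at most one edge on every path of $\mathcal P$. So these sets are feasible by Proposition 4.2. We compute one for each $j$ and return the heaviest. Let $\mathrm{ALG}$ be its expected weight.

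For $j=J$, take the heaviest class of a greedy colouring. This gives

$$\mathrm{ALG}\ge\frac{W_J}{d_J+1}\ge\frac{L^2}{16\varepsilon k}\,W_J.$$

For $j<J$, use Corollary 6.3 with $r=2^{j+1}$, which Lemma 5.2 permits. Put $\xi_j=L/(48\cdot2^j)$. Since $\log d_j\ge L/3$, there is an absolute constant $c_1>0$ with

$$\mathrm{ALG}\ge\frac{W_j\,L}{768\,d_j\,\varphi(\xi_j)}=c_1\frac{L^2}{\varepsilon k}\cdot\frac{W_j}{\xi_j\varphi(\xi_j)}.$$

By (5), $\xi\varphi(\xi)\le\min\{\sqrt\xi,2/\xi\}$. The $\xi_j$ form a geometric sequence, so $\sum_j\xi_j\varphi(\xi_j)$ is bounded by an absolute constant. Summing the resulting upper bounds on the $W_j$ and using (6), we obtain

$$\frac\varepsilon2\,w^\top y\le O\Big(\frac{\varepsilon k}{L^2}\Big)\,\mathrm{ALG}.$$

As $w^\top y$ is at least half the optimum, the ratio is $O(k/\log^2k)$. All steps take polynomial time, because $d_j\le k\le m$. ∎

*Proof of Theorem 1.1(c).* Bhangale and Khot [BK22], building on [AKS11], proved that for all sufficiently large constants $k$ it is NP-hard, under randomized reductions, to approximate maximum independent set in graphs of degree at most $k$ within $\Omega(k/\log^2k)$. By [Fer26, Lemma 4.1], this problem reduces, with the same ratio, to the fare zone problem on stars with congestion at most $k$ and all budgets 1.

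An algorithm with ratio $\rho$ in expectation achieves ratio $2\rho$ with probability at least $1/(2\rho)$. So by repetition the bound also covers guarantees in expectation. ∎

*Proof of Theorem 1.1(d).* By a theorem of Geelen and Whittle [GW03], there is $\Lambda=\Lambda(q)$ such that every simple binary matroid of rank $\rho$ without the cycle matroid of $K_q$ as a minor has at most $\Lambda\rho$ elements.

Contracting the columns outside $X$ in $M(A)$ gives a minor of rank $|X|$ in which each row is represented by its trace on $X$. So the rows themselves form a $\Lambda$-sparse family. Apply Lemma 4.1 to it, with $y$ from Section 2 and $\varepsilon=\min\{1/40,\,1/(2C_1\Lambda)\}$. The set $S'$ is feasible, since $\max\{1,u_i/3\}\le u_i$. Its expected weight is at least $\varepsilon\,w^\top y/2$. ∎

The structure theorem also applies to covering. It is open whether weighted set cover with a TU-signable matrix has a 2-approximation relative to its linear relaxation; see [FLPP26, Section 1.1]. We obtain a larger constant.

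**Corollary 7.1.** *For TU-signable $A$ without empty rows and for costs $c\ge0$, the program $\min\{c^\top y:Ay\ge\mathbf1,\ y\in\{0,1\}^E\}$ has a randomized polynomial-time $O(1)$-approximation relative to its linear relaxation.*

*Proof.* Let $y$ be an optimal solution of the relaxation. By Theorem 3.1(b), each row contains a member $H$ of $\mathcal H$ with $y(H)\ge1/2$. Replace the row by $H$. Every solution of the new instance solves the old one, and $\min\{2y,\mathbf1\}$ is a fractional solution of it.

The new rows form a 400-sparse family. For such instances, the quasi-uniform sampling theorem of Chan, Grant, Könemann and Sharpe [CGKS12] rounds a fractional cover in randomized polynomial time and loses only a constant factor. ∎

**Scope and priority.** The fare zone problem is due to its proposers [RSW25], and its placement among TU-signable programs is from [FLPP26]. Apart from textbook facts, the proofs use these results without reproving them:

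- Seymour's decomposition and its algorithmic form [Sey80, Tru90];
- convex optimization by the ellipsoid method [GLS88];
- [BK22] and the reduction of [Fer26], for Theorem 1.1(c) only;
- [GW03], for Theorem 1.1(d) only;
- [CGKS12], for Corollary 7.1 only.
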